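# Counting the Rings Behind a Robust Continuous Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a ring model, translation symmetry produces a circle of fixed points that survives small changes of the neuronal transfer function. We ask which other manifolds can be robust in this sense, and how much circuit structure they need. We work with low-rank field models with reciprocal connections and no external input. First, all states of a robust continuous attractor have the same distribution of membrane potentials. If the neurons are spread uniformly over each of $m$ rings and the connectivity has finitely many Fourier modes, this forces the attractor into a torus of dimension at most $m$. Conversely, for the tanh sigmoid, every closed connected $k$-manifold is an exact, robust, locally stable attractor of such a circuit with $O(k^3)$ rings, however complicated its topology. For stably parallelisable manifolds $30k+22$ rings suffice, which is optimal up to a constant factor. Every closed orientable surface other than the torus needs exactly three. Finally, with more rings, almost every trajectory can be made to converge to one of finitely many copies of the prescribed manifold.

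**Keywords:** continuous attractor, neural manifold, low-rank connectivity, neural field model, linkage

## Introduction

The population activity of head-direction cells lies on a ring, and that of grid cells on a torus. Both manifolds are preserved between waking and sleep [1, 2], although the input–output properties of neurons depend on brain state. Models of such continuous attractors follow two main approaches.

The first approach arranges the neurons on a copy of the desired manifold [3–5]. If the connectivity is invariant under a continuous group, fixed points come in orbits [6, 7]. These orbits persist when the transfer function changes, because the symmetry belongs to the weights. However, an orbit is a homogeneous space, which excludes most manifolds, including every orientable surface of genus at least two.

The second approach fits the weights to a target vector field [8, 9]. The topology is then unrestricted, but the fit is approximate and is made for one transfer function. It generally yields a slow manifold along which the activity drifts [10].

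Pezon, Schmutz and Gerstner [11] placed field models and low-rank networks in one framework, in which each neuron has a position in a *similarity space*. They showed that this space and the neural manifold can differ in dimension, and that symmetries of the circuit pass to the collective dynamics. A mismatch also arises when a one-dimensional circuit is driven by feedforward input [12]. These results leave open whether the similarity space constrains an attractor that is as insensitive to the transfer function as a symmetric one. We call such an attractor *robust*, and ask three questions. (i) What does robustness imply when no symmetry is assumed? (ii) Which manifolds can be robust attractors of a one-dimensional circuit, made of finitely many rings? (iii) How many rings are needed?

Two earlier models are closest to our constructions. Clark and Beiran [13] found manifolds of fixed points, defined by norm constraints and linear relations, in a Gaussian multiregion network. Sclosa [14] obtained manifolds of stable equilibria in Kuramoto networks from polygon linkages. We also borrow the idea of doing arithmetic with linkages from the universality theorem of Kapovich and Millson [15], which concerns configuration spaces and involves no dynamics. To our knowledge, the constraint imposed by robustness, the bounds on the number of rings, and universality without spurious attractors are new.

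The Results treat the three questions in order. Definitions are collected in the Methods, and the theorems are stated and proved in the Appendix.

## Results

### Robustness conserves the distribution of activity

In the large-network limit of [11], a neuron at position $z\in\mathcal M$ has potential $v(z)=f(z)\cdot\kappa$. For reciprocal connections $w(z,z')=f(z)\cdot Kf(z')$, with $K$ a symmetric matrix, the latent variables $\kappa\in\mathbb R^D$ obey

$$\dot\kappa=-\kappa+K\int_{\mathcal M}f(z)\,\phi\big(f(z)\cdot\kappa\big)\,\rho(dz).\tag{1}$$

Here $\rho$ is the distribution of the neurons and $\phi$ the transfer function. The circuit is *Hebbian* if $K$ is positive definite. A continuous attractor is robust if it remains a manifold of exact fixed points, possibly displaced, when $\phi$ is slightly changed and the weights are not.

Our first result is that the fraction of neurons above any given potential is the same in all states of a robust attractor (Theorem 1). Moving along the attractor only redistributes activity among the neurons. In particular, a reciprocal circuit cannot robustly store a variable in its mean firing rate.

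### Band-limited rings carry rigid profiles

Suppose that $\mathcal M$ consists of $m$ uniformly populated rings and that the kernel has finitely many Fourier modes. We call such a circuit *band-limited*. Every finite-rank translation-invariant ring model is band-limited, but we assume no invariance.

On a robust attractor, each ring then carries a profile of fixed shape, which can only rotate (Theorem 2):

$$v(j,z)=p_j(z-\theta_j),\qquad j=1,\dots,m.\tag{2}$$

The attractor is therefore a submanifold of a torus of dimension at most $m$. A single band-limited ring can robustly hold only a ring, whatever the rank of the connectivity. Likewise, a band-limited two-dimensional torus can hold only a ring or a torus.

### Coupled rings behave as mechanical linkages

Eq. (2) still allows the phases $\theta_j$ to constrain one another. Give the neuron at angle $z$ on ring $j$ the potential $(\cos z,\sin z)\cdot A_j\kappa$, where $A_j:\mathbb R^D\to\mathbb R^2$ is linear, and choose the weights by the projection rule [16]. The dynamics then descend the energy

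$$E(\kappa)=\frac1{2J}\sum_{j=1}^m\rho_j\,U\big(|A_j\kappa|\big).\tag{3}$$

Here $J$ is the coupling strength, $\rho_j$ is the fraction of neurons on ring $j$, and $U$ has a minimum at the bump amplitude $r$ of an isolated ring.

Each ring thus acts as a rod of rest length $r$, and the linear relations among the $A_j$ join the rods together. The transfer function enters only through $U$. Changing it rescales all rods by the same factor, which preserves the set of relaxed configurations up to scale.

**Three rings hold a surface of genus three.** Take three equally populated rings with

$$w\big((j,z),(j',z')\big)=6J\Big[\delta_{jj'}\cos(z-z')-\tfrac13\cos z\cos z'\Big].\tag{4}$$

For $\phi(h)=R(1+\tanh h)/2$ and $JR>2$, almost every trajectory of this rank-five circuit converges to the surface $\cos\theta_1+\cos\theta_2+\cos\theta_3=0$ (Appendix B). This attractor is robust. It has genus three and admits no nontrivial circle action, so no continuous group of linear symmetries moves its states.

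**Arbitrary manifolds without spurious attractors.** Larger linkages can get stuck in strained configurations. We show that this is avoided if successive rings have sufficiently small populations. For the same sigmoid and any closed connected manifold, there is a Hebbian circuit on finitely many rings in which almost every trajectory converges to one of finitely many robust copies of that manifold (Theorem 3).

### The dimension bounds the number of rings

For the tanh sigmoid, let $m(X)$ be the least number of rings in a reciprocal band-limited circuit with a robust attractor diffeomorphic to $X$. Other attractors may coexist with it.

The linkage construction uses more rings for more complicated manifolds. This is avoidable, because the complexity can be stored in the higher harmonics of a few rings. For closed connected $X$ of dimension $k\ge1$, Theorem 4 gives the following bounds.

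| Manifold $X$ | Number of rings |
|---|---|
| Torus $T^k$ | $m(X)=k$ |
| Orientable surface other than $T^2$ | $m(X)=3$ |
| Stably parallelisable, not a torus | $k+1\le m(X)\le 30k+22$ |
| Any other manifold | $k+1\le m(X)\le ck^3$ |

The constant $c$ is absolute. A manifold is stably parallelisable if its tangent bundle becomes trivial after adding a trivial bundle. Examples are spheres, Lie groups, and all orientable manifolds of dimension at most three.

## Discussion

On the first question, robustness forces all stored states of a reciprocal circuit to share one distribution of activity. For a single band-limited ring this makes the attractor a ring, which gives a reason for the match in topology discussed in [11]. On the second, several rings can robustly hold any closed manifold, so symmetry is not necessary for robustness. On the third, the number of rings bounds the dimension of the attractor but not its topological complexity: three rings already allow every genus.

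These conclusions bear on the proposal of [11] to extract the similarity space from recordings. Within our model class, finding $m$ rings of neurons bounds the dimension of a robust attractor by $m$. It also predicts that the profile on each ring keeps its shape across stored states.

Several limitations remain. First, robustness concerns a change of transfer function shared by all neurons. As in the classical ring model, generic changes of the weights destroy the continuum of fixed points. The results also need the large-network limit, since Theorem 1 excludes robust continua for finitely many neurons.

Second, the constructions are existence results. The rank is not bounded in terms of $k$, attraction can be weak, and the circuits with few rings are only shown to be locally stable.

Finally, we do not know whether $m(X)=O(k)$ for all manifolds. Nor do we know whether Theorem 2 holds for every smooth reciprocal kernel on one ring. On a two-dimensional torus, smoothness alone is not enough (Appendix B).

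## Methods

### Field model and robust attractors

**Circuits.** The space $\mathcal M$ is compact, $\rho$ is a probability measure, and $f:\mathcal M\to\mathbb R^D$ is continuous, with components linearly independent in $L^2(\rho)$. The matrix $K$ is symmetric and invertible, and $\phi$ is smooth. Eq. (1) is the collective dynamics of [11] with $g=Kf$, $\tau=1$ and no input. It reads $\dot\kappa=-K\nabla E$, where $\Phi'=\phi$ and

$$E(\kappa)=\tfrac12\,\kappa\cdot K^{-1}\kappa-\int_{\mathcal M}\Phi(f\cdot\kappa)\,d\rho.\tag{5}$$

A circuit on a finite union of rings, or on a torus, is *band-limited* if, on each component, $\rho$ is uniform with positive mass and $f$ is a trigonometric polynomial.

**Attractors.** A *continuous attractor* is a closed (compact, boundaryless) connected smooth submanifold $X\subset\mathbb R^D$ of dimension $k\ge1$, made of fixed points at which the Jacobian has $D-k$ eigenvalues with negative real part.

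It is *robust* if, for every $\psi\in C_c^\infty(\mathbb R)$, there is a smooth family of embeddings $\iota_\epsilon:X\to\mathbb R^D$, for small $|\epsilon|$, such that $\iota_0$ is the inclusion and $\iota_\epsilon(X)$ consists of fixed points for $\phi+\epsilon\psi$.

Smoothness in $\epsilon$ is natural here. The implicit function theorem, applied in the normal directions, places all nearby fixed points on a smooth deformation of $X$. Robustness says that every point of this deformation is fixed.

### Linkage circuits

A *linkage* is a family of linear maps $A_1,\dots,A_m:\mathbb R^D\to\mathbb R^2$, called rods, with trivial common kernel. Its configuration space is $Y=\{\xi:|A_j\xi|=1\text{ for all }j\}$. A system of equations is *regular* if its solution set is a manifold whose tangent spaces are the kernels of the linearised equations. The equations may be redundant.

Given masses $\rho_j>0$ with sum one, $J>0$ and $e(z)=(\cos z,\sin z)$, the associated circuit is

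$$f(j,z)=A_j^{T}e(z),\qquad K=2J\Big(\sum_j\rho_jA_j^TA_j\Big)^{-1}.$$

It is Hebbian and band-limited. Substitution in Eq. (5) gives Eq. (3), with

$$U(s)=\frac{s^2}2-\frac J\pi\int_0^{2\pi}\Phi(s\cos z)\,dz.$$

A *stable amplitude* is a number $r>0$ with $U'(r)=0<U''(r)$. Global statements use the following hypothesis.

**(H)** The function $\phi$ is bounded and real-analytic, $U''(0)<0$, and $U'$ has exactly one positive zero $r$, which is a stable amplitude.

For the *tanh sigmoid* $\phi=R(1+\tanh)/2$,

$$U'(s)=s-\frac{2JR}\pi\int_0^{\pi/2}\cos z\,\tanh(s\cos z)\,dz.$$

This function vanishes at $0$, is strictly convex for $s>0$, tends to infinity, and has initial slope $1-JR/2$. Hence (H) holds when $JR>2$.

## Appendix

## A Consequences of robustness

**Theorem 1.** *On a robust continuous attractor of Eq. (1), the distribution of $v=f\cdot\kappa$ under $\rho$ does not depend on $\kappa$.*

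**Theorem 2.** *Let $X$ be a robust continuous attractor of a reciprocal band-limited circuit.*

1. *If $\mathcal M$ consists of $m$ rings, the states of $X$ lie in one orbit of the group $G=T^m$ of independent rotations of the rings.*
2. *If $\mathcal M=T^d$, they lie in one orbit of the translation group $G=T^d$.*

*In both cases $\dim X\le\dim G$, and equality implies that $X$ is a torus.*

### Proofs

We write a complex trigonometric polynomial as a Laurent polynomial $p$, and denote its mean, or constant term, by $\langle p\rangle$. Duistermaat and van der Kallen [17] proved that, on any torus, if $\langle p^n\rangle=0$ for all $n\ge1$, then $0$ is outside the convex hull of the frequencies of $p$. We adapt their one-variable residue argument to rule out cancellation between different rings.

**Lemma 1.** *Let $p_1,\dots,p_m$ be Laurent polynomials in one variable, and let $\rho_j>0$ have sum one. If $\sum_j\rho_j\langle p_j^n\rangle=0$ for all $n\ge1$, then each $p_j$ has only strictly positive or only strictly negative frequencies ($p_j=0$ is allowed).*

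*Proof.* For large $|t|$, set

$$G_j(t)=\sum_{n\ge0}\langle p_j^n\rangle t^{-n}=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{t}{t-p_j(\zeta)}\frac{d\zeta}\zeta .$$

By hypothesis, $\sum_j\rho_jG_j=1$. Continue this identity towards $t=0$ along a ray that avoids the nonzero critical values and nonzero constant terms of all the $p_j$.

If $p_j$ is a polynomial in $\zeta$ or in $1/\zeta$, then $G_j=t/(t-\langle p_j\rangle)$. Its limit is $1$ if $\langle p_j\rangle=0$, and $0$ otherwise.

In the remaining case, $p_j$ has poles at both $0$ and $\infty$, and the integrand has no residue at $0$. Thus $G_j$ is a finite sum of terms $-t/(\zeta p_j'(\zeta))$, where $\zeta=\zeta(t)$ solves $p_j(\zeta)=t$. The map $p_j:\mathbb C^*\to\mathbb C$ is proper, so each root continues along the ray and tends to a zero of $p_j$ in $\mathbb C^*$. There $p_j/p_j'\to0$, so $G_j\to0$.

In the limit, the masses of the rings that satisfy the conclusion add up to one. Hence all rings satisfy it. □

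**Proof of Theorem 1.** Take $\Psi\in C_c^\infty(\mathbb R)$ and $\psi=\Psi'$. The perturbed energy is $E_\epsilon=E-\epsilon\int\Psi(f\cdot\kappa)\,d\rho$. It is constant on the connected critical manifold $\iota_\epsilon(X)$. Since $\nabla E=0$ on $X$,

$$\frac d{d\epsilon}\Big|_{\epsilon=0}E_\epsilon(\iota_\epsilon\kappa)=-\int\Psi(f\cdot\kappa)\,d\rho .$$

The right-hand side is therefore independent of $\kappa\in X$. These integrals determine the distribution. □

**Proof of Theorem 2.** We use Hilbert's finiteness argument from invariant theory. Let $V$ be the space of real trigonometric polynomials on $\mathcal M$ up to a degree that includes the components of $f$. We identify $X$ with a submanifold of $V$.

Let $\mathcal A$ be the graded algebra of $G$-invariant polynomials on $V\otimes\mathbb C$. It is generated by finitely many nonconstant monomials $a_1,\dots,a_s$ in the Fourier coefficients, each with total frequency zero on every component of $\mathcal M$. It contains the moments $M_n(v)=\int v^n\,d\rho$, $n\geq1$.

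By Lemma 1 in case 1, and by [17] in case 2, all $a_i$ vanish wherever all $M_n$ vanish. By the Nullstellensatz, a power of each $a_i$ is a combination of the $M_n$ with polynomial coefficients. Averaging over $G$ puts these coefficients in $\mathcal A$.

The quotient of $\mathcal A$ by the ideal generated by the moments is thus finite-dimensional. By induction on the degree, homogeneous lifts of a basis generate $\mathcal A$ as a module over $\mathbb C[M_1,M_2,\dots]$. Each $a_i$ therefore satisfies a monic equation whose coefficients are polynomials in the moments.

By Theorem 1 these coefficients are constant on $X$. Hence $a_i$ takes finitely many values on the connected set $X$, and is constant. Invariant polynomials separate the orbits of a compact group in a real representation, so $X$ lies in one orbit. This orbit is a torus of dimension at most $\dim G$, and a closed submanifold of full dimension is the whole orbit. □

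## B Linkage circuits without spurious attractors

**Theorem 3.**

1. *Let $Y$ be the configuration space of a regular linkage. For any masses and any $\phi$ with a stable amplitude $r$, each positive-dimensional component of $rY$ is a robust continuous attractor.*
2. *Assume (H), and let $X$ be a closed connected smooth manifold of positive dimension. There is a regular linkage such that $Y$ is a finite disjoint union of copies of $X$ and, for suitable masses, the solution of Eq. (1) converges to a point of $rY$ for Lebesgue-almost every initial condition.*

### Proofs

Call a critical point *semistable* if its Hessian is positive semidefinite. Call a smooth function $H\ge0$ *good* if its zero set is a nonempty closed submanifold, the Hessian is positive definite transversally to it, and there are no other semistable critical points. Sums of good functions of independent variables are good.

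**Lemma 2.** *Let $H$ be good with zero set $Y$. Near a point $y_0$, let $H_i\ge0$ vanish on $Y$ and converge to $H$ in $C^2$. If $y_i\to y_0$ are semistable critical points of $H_i$, then $y_i\in Y$ for large $i$. Consequently, on a closed manifold, a nonnegative smooth function that vanishes on $Y$ and is sufficiently $C^2$-close to $H$ is good with zero set $Y$.*

*Proof.* The limit $y_0$ is a semistable critical point of $H$, so $y_0\in Y$. Choose coordinates $(y',y'')$ with $Y=\{y''=0\}$. On a fixed small box, $H_i$ has positive definite Hessian in $y''$ for large $i$, and is minimal at $y''=0$. It has no other critical points there. The last assertion follows by compactness. □

**Lemma 3.** *Let $H$ be good on $\mathbb R^D$ with zero set $Y$. Let $Q\ge0$ be smooth, with $Q|_Y$ good and with zero set $Y'$ in $Y$. Suppose the critical points of $H+\epsilon Q$, $0<\epsilon\le1$, stay in a bounded set. Then $H+\epsilon Q$ is good with zero set $Y'$ for small $\epsilon>0$.*

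*Proof.* The zero set is $Y'$. On it, the Hessian is a sum of two positive semidefinite forms with common kernel $TY'$.

Suppose there are semistable critical points outside $Y'$ along a sequence $\epsilon\to0$. A subsequence converges to a semistable critical point of $H$, hence to a point of $Y$. Near that point, the Morse–Bott lemma gives coordinates $(y,\nu)$ with $H=|\nu|^2/2$.

The equation $\nu+\epsilon\,\partial_\nu Q=0$ has a unique small solution $\nu_\epsilon(y)$, smooth in $(y,\epsilon)$. Our critical points lie on its graph. On this graph $H+\epsilon Q=\epsilon Q_\epsilon$, where

$$Q_\epsilon(y)=Q(y,\nu_\epsilon)+\tfrac\epsilon2\,|\partial_\nu Q(y,\nu_\epsilon)|^2 .$$

They are therefore semistable critical points of $Q_\epsilon$. Now $Q_\epsilon\ge0$ converges to $Q|_Y$ in $C^2$. On $Y'$ we have $\nabla Q=0$, so $\nu_\epsilon=0$ and $Q_\epsilon=0$ there. Lemma 2 gives a contradiction. □

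Assume (H) and put $u(s)=U(rs)-U(r)$. Then $u(1)=0$, $u'<0$ on $(0,1)$, and $u'>0$ on $(1,\infty)$. The function $u(|\cdot|)$ is analytic on $\mathbb R^2$. We build energies $H(\xi)=\sum_j\mu_ju(|A_j\xi|)$ from three kinds of rods:

- a *reference rod* $(t,0)$ of weight one, where $t$ is a coordinate of $\xi$;
- *free rods* of weight one, each a new pair of coordinates;
- *dependent rods* of weight at most one, linear in the existing coordinates.

Since $\phi$ is bounded, $su'(s)\ge r^2s^2-c_1s$. For a given set of rods this yields $\xi\cdot\nabla H\ge r^2|\xi|^2-c_2|\xi|$, uniformly in the dependent weights. The boundedness hypothesis of Lemma 3 thus always holds. Since $H$ is even, it suffices to describe the half $t=1$ of its zero set.

**Lemma 4.** *Let $P_1,\dots,P_q$ be functions on $T^n$ obtained from $1,\cos\theta_i,\sin\theta_i$ by linear combinations and $N$ multiplications. There is a good energy with at most $1+n+12N$ rods, and there are linear forms $\ell_i$, such that the half $t=1$ of the zero set is a finite disjoint union of copies of $T^n$, on each of which $\ell_i=P_i$.*

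*Proof.* Start with the reference rod and $n$ free rods. Call a function on $T^n$ *available* if one linear form represents it on all current copies. The available functions form a vector space containing $1,\cos\theta_i,\sin\theta_i$.

Let $a$ be available, represented by $\ell$, with values in $[\frac12,\frac32]$. Add a free rod $\omega$, so that $\omega=e(\alpha)$ on the zero set. Consider the dependent rod $(2\omega-(\ell,0))/\sqrt3$. Its length $L$ satisfies

$$3L^2=4-4a\cos\alpha+a^2 .$$

A critical point of $u(L)$ has $L=1$ or $\alpha\in\{0,\pi\}$. At $\alpha=0$, the length has a nondegenerate minimum in $\alpha$, with $0<L<1$. At $\alpha=\pi$ it has a nondegenerate maximum, with $L>1$. In both cases $\partial_\alpha^2u(L)=u'(L)\,\partial_\alpha^2L<0$.

The equation $L=1$ reads $\cos\alpha=(a+1/a)/4\in[\frac12,\frac58]$. It has two simple solutions, smooth over $T^n$. Thus $u(L)$ is good on the current zero set, and Lemma 3 lets us add the rod with a small weight. Each copy of $T^n$ is doubled, and $1/a=4\cos\alpha-a$ becomes available.

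After rescaling any available $a$ so that $|a|\le\frac12$, three reciprocals give its square:

$$a^2=1-\Big[\frac12\Big(\frac1{1-a}+\frac1{1+a}\Big)\Big]^{-1}.$$

Two squares give a product, at a total cost of twelve rods. □

**Proof of Theorem 3.**

*Point 1.* By Eq. (3), each point $r\xi\in rY$ is critical, with Hessian

$$\eta\mapsto\frac{U''(r)}{2J}\sum_j\rho_j\,(A_j\xi\cdot A_j\eta)^2 .$$

By regularity its kernel is $T_\xi Y$. Since $K$ is positive definite, the other eigenvalues of $-K\nabla^2E$ are negative. A perturbation of $\phi$ moves the stable amplitude smoothly to $r_\epsilon$, and we take $\iota_\epsilon\kappa=(r_\epsilon/r)\kappa$.

*Point 2.* By the Nash–Tognoli theorem [18], $X$ is diffeomorphic to the solution set of a regular system of polynomial equations $p_1=\dots=p_q=0$ in some $\mathbb R^n$. Scale this set into $(-1,1)^n$ and substitute $x_i=\cos\theta_i$. The equations now define, regularly, a union $Z\subset T^n$ of $2^n$ copies of $X$.

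Let $S=\sum_ip_i^2$. For small $s_0>0$, it has no critical point with $0<S\le s_0$. Every component of $W=\{S\ge s_0\}$ meets $\partial W$, because $T^n$ is connected. Under this condition, critical points of index zero can be cancelled [19, Theorem 8.1]: $W$ has a Morse function that is constant, minimal and regular on $\partial W$ and has no interior local minimum. Joining it to $S$ along a collar gives a good function $F$ on $T^n$, with zero set $Z$, equal to $S$ near $Z$.

The function $b_0=\sqrt{F/S}$, extended by $1$ on $Z$, is smooth and positive. Let $b$ be a trigonometric polynomial and set

$$Q=\sum_iu(1+\delta\,b\,p_i).$$

As $b\to b_0$ in $C^2$ and $\delta\to0$, we have $\delta^{-2}Q\to\frac12u''(1)F$ in $C^2$. By Lemma 2, we can fix $b$ and $\delta$ so that $Q$ is good with zero set $Z$.

Apply Lemma 4 to $P_i=bp_i$, and add the rods $(t+\delta\ell_i,0)$ with a common small weight. By Lemma 3 the energy is good, and its zero set $Y$ is a finite union of copies of $X$. The condition on its Hessian says that the linkage is regular. Take masses proportional to the weights.

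The energy $E$ is analytic and proper, so every trajectory converges to a critical point [20]. Each critical point outside $rY$ has an unstable eigenvalue. For a diffeomorphism, the points that converge to fixed points with an eigenvalue of modulus greater than one form a null set [21]. Applying this to the time-one map completes the proof. □

### The three-ring example

Eq. (4) is the circuit of three rods $\kappa_j=(x_j,y_j)$ subject to $x_1+x_2+x_3=0$. Zero is a regular value of $\sum_j\cos\theta_j$. Below it lie one minimum and three critical points of index one, so the level surface has genus three.

Let $\beta_j=U'(|\kappa_j|)/|\kappa_j|$, extended by $U''(0)$ at the origin, and consider a critical point. If some $\beta_j<0$, then $y_j=0$ and the Hessian is negative in the direction $y_j$. Otherwise, $\kappa\cdot\nabla E=0$ gives $\sum_j\beta_j|\kappa_j|^2=0$, so all $|\kappa_j|=r$. Convergence of almost every trajectory follows as above.

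### Smooth kernels on a torus

Write $T^2=\{(s,z)\}$ and divide the $s$-circle into arcs of relative lengths $\rho_j$. On arc $j$, set $f=a(s)A_j^Te(z)$, where $a$ is a rescaled copy of one smooth bump $(0,1)\to[0,1]$ with compact support. The dynamics are those of the linkage circuit with transfer function $\int_0^1a\,\phi(ah)\,ds$. If $a=1$ outside a small set, the stable amplitude persists. Thus every closed connected manifold is a robust attractor of a smooth Hebbian circuit on $T^2$.

## C The number of rings

In this section $\phi$ is the tanh sigmoid and $JR>2$.

**Theorem 4.** *Let $X$ be a closed connected smooth manifold of dimension $k\ge1$.*

1. *$m(X)\ge k$, with equality if and only if $X$ is diffeomorphic to $T^k$.*
2. *$m(X)=3$ if $X$ is an orientable surface other than $T^2$.*
3. *$m(X)\le30k+22$ if $X$ is stably parallelisable.*
4. *$m(X)\le ck^3$ in all cases, for an absolute constant $c$.*

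*All upper bounds hold with Hebbian circuits.*

### Proofs

Uncoupled circuits can be combined by rescaling their masses and compensating in $K$. A product of robust attractors is then robust.

Call a compact connected component of the solution set of a vector equation *transverse* if the left-hand side is a submersion along it. A transverse component persists, up to diffeomorphism, under $C^1$-small changes of the equation near it.

**Lemma 5.** *For each odd $n_0$, some Hebbian band-limited ring has a robust attractor consisting of the rotations of $\sum_{n\le n_0,\ n\text{ odd}}b_n\cos nz$, with all $b_n\ne0$.*

*Proof.* Use the kernel $2J\cos(z-z')+2\eta\sum_n\cos n(z-z')$, summed over odd $n$ with $3\le n\le n_0$. Write the dynamics in the Fourier coefficients of these modes and of the first mode.

At $\eta=0$, the state $r\cos z$ is fixed. Its Jacobian is block triangular, with eigenvalues $-U''(r)$, $-1$, and a simple zero in the direction $\sin z$. The implicit function theorem, on the invariant subspace of even states, continues this fixed point under changes of $\eta$ and $\phi$. For small $\eta>0$, its rotations form a robust attractor.

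For $n\ge3$ we have $b_n=\eta c_n+O(\eta^2)$, where $c_n$ is the $n$-th cosine coefficient of $\phi(r\cos z)$. To see that $c_n\ne0$, use $\tanh x=\sum_{l\ge0}2x/(x^2+a_l^2)$, with $a_l=\pi(l+\frac12)$. At $x=r\cos z$, the $l$-th term is a positive multiple of

$$\frac{q(1+q^2)\cos z}{(1-q^2)^2+4q^2\cos^2z}=\sum_{i\ge0}(-1)^iq^{2i+1}\cos(2i+1)z,$$

where $q\in(0,1)$ solves $(1-q^2)/(2q)=a_l/r$. All terms contribute to $c_{2i+1}$ with the same sign. □

**Lemma 6.** *Let $B$ be a robust attractor of a Hebbian band-limited circuit on $m_0$ rings, or a point with $m_0=0$. For $(\kappa,y)\in B\times\mathbb R^p$, consider the vector equation*

$$\ell(\kappa)+\sum_{a=1}^p\Gamma_a(y_a)+\sum_{(a,b)\in\mathcal P}y_b\,\Gamma_{ab}(y_a)=0,\tag{6}$$

*where $\ell$ is linear and the $\Gamma$ are smooth functions of one variable. Each transverse component of positive dimension is diffeomorphic to a robust attractor of a Hebbian band-limited circuit on $m_0+p+|\mathcal P|$ rings.*

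*Proof.* Replace each product by $[\Gamma_{ab}(y_a+\delta y_b)-\Gamma_{ab}(y_a)]/\delta$. For small $\delta$ this is a $C^1$-small change near the component. Introduce $y_a+\delta y_b$ as a new variable, together with its defining equation. This reduces the claim to the case $\mathcal P=\emptyset$.

Assign to each variable a ring from Lemma 5, with phase $\theta_a$. After an affine change of $y_a$, we may assume that $y_a\in(\frac14,\frac34)$ on the component. Identify $y_a$ with $\cos\theta_a$, for $\theta_a\in(0,\pi)$.

The cosine coefficients of the state of this ring are $b_n\cos n\theta_a$. They are nonzero multiples of the odd Chebyshev polynomials in $y_a$. Odd polynomials are dense in $C^1[\frac14,\frac34]$. For large $n_0$, the left-hand side of Eq. (6) is therefore approximated in $C^1$ by a linear map $\Lambda$ of the state of the uncoupled circuit. The equation $\Lambda=0$, on the product attractor $Y=B\times T^p$, has a transverse component $X'$ diffeomorphic to the given one.

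Keep $f$ and replace $K$ by $(K^{-1}+\Lambda^T\Lambda)^{-1}$, which is positive definite. This adds $\frac12|\Lambda\kappa|^2$ to the energy. The points of $X'$ remain critical, and the Hessian there is positive semidefinite with kernel $TY\cap\ker\Lambda=TX'$. So $X'$ is a continuous attractor.

When $\phi$ is perturbed, the critical manifold $Y$ of the uncoupled circuit deforms smoothly. By transversality, so does its intersection with $\ker\Lambda$ near $X'$. That intersection is critical for the coupled energy, so $X'$ is robust. □

The next lemma combines the shifted grids of Kolmogorov's superposition theorem [22] with moving least squares [23]. Leaving the least-squares equations implicit keeps the number of variables linear in $n$.

**Lemma 7.** *Let $F:\mathbb R^n\to\mathbb R^q$ be smooth, and let $\Omega\subset\mathbb R^n$ be bounded and open. For any accuracy, there are*

- *a system of the form (6), without $\kappa$, that determines auxiliary variables uniquely from $x\in\Omega$, with invertible Jacobian in these variables;*
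- *an expression of the same form whose value on this solution approximates $F$ in $C^1(\Omega)$ to that accuracy.*

*Together they use $10n+5$ variables, including $x$, and $5n+2$ pairs.*

*Proof.* Let $L=2n+1$. For $i=1,\dots,L$, let $W_i\subset\mathbb R$ be the set of points within $1/(3L)$ of $i/L+\mathbb Z$. These sets are disjoint. Choose smooth functions as follows:

- $\beta_i:\mathbb R\to[0,1]$ is $1$-periodic, equals $1$ outside $W_i$, and vanishes near $i/L+\mathbb Z$;
- $\sigma_i$ satisfies $\sigma_i(t+1)=\sigma_i(t)+1$ and is integer-valued near the support of $\beta_i$;
- $\chi\ge0$ satisfies $\chi(0)=1$ and vanishes on $[1,\infty)$.

Take offsets $o_i\in\mathbb R^n$ whose coordinates are jointly algebraically independent, and rationally independent numbers $\omega_1,\dots,\omega_n$. Write $p_i(x)=o_i+(\sigma_i(x_j))_{j\le n}$. Introduce variables $w_0\in\mathbb R$, $w\in\mathbb R^n$, and

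$$d_i=\sum_j\big(1-\beta_i(x_j)\big),\quad a_i=\sum_j\omega_j\sigma_i(x_j),\quad c_i=w_0+w\cdot p_i(x),\quad b_i=c_i\,\chi(d_i).\tag{7}$$

Where $\chi(d_i)\ne0$, all $\sigma_i(x_j)$ are integers, and $a_i$ determines them. Over a bounded set only finitely many such values occur. There is thus a smooth curve $P_i$ with $P_i(a_i)=p_i(x)$ wherever $\chi(d_i)\ne0$. Complete the system with

$$\sum_ib_i\,\big(1,P_i(a_i)\big)=(1,x).\tag{8}$$

After substituting Eq. (7), this is a linear system for $(w_0,w)$ with matrix $\sum_i\chi(d_i)\,(1,p_i)(1,p_i)^T$.

Each $x_j$ lies in at most one $W_i$, so at least $n+1$ indices have $d_i=0$. The corresponding points $p_i$ lie in the cosets $o_i+\mathbb Z^n$, and any $n+1$ of them are affinely independent by the choice of offsets. The matrix is therefore positive definite. This gives uniqueness and the invertible Jacobian.

Regard the $b_i$ as functions on $\mathbb R^n$, defined by this linear system. An integer shift of $x$ shifts all $p_i$ equally and is absorbed by $w_0$. Hence the $b_i$ are periodic, and they and their gradients are bounded. Also, $p_i(x)-x$ is bounded, and $p_i$ is locally constant near the support of $b_i$.

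Now apply the construction to $x/\delta$, and form

$$F_\delta(x)=\sum_ib_i\,F\big(\delta P_i(a_i)\big)=\sum_ib_i(x/\delta)\,F\big(\delta p_i(x/\delta)\big).$$

By Eq. (8), this formula reproduces affine maps exactly. Subtract from $F$ its first-order Taylor polynomial at any point of $\Omega$. The remainder is $O(\delta^2)$ at the nodes, and the gradients of the weights are $O(1/\delta)$. Thus $\|F_\delta-F\|_{C^1(\Omega)}=O(\delta)$.

There are $n+(n+1)+4L=10n+5$ variables. The pairs are $(x_j,w_j)$, $(d_i,c_i)$ and $(a_i,b_i)$, which number $n+2L=5n+2$. □

**Proof of Theorem 4.**

*Point 1.* Theorem 2 gives the bound and shows that equality requires a torus. Conversely, $k$ uncoupled rings hold $T^k$.

*Point 2.* For genus $\gamma$, choose nonnegative proper Morse functions $\Gamma_1,\Gamma_2$ on $\mathbb R$, with $\gamma+1$ and $2$ minima respectively. Let all minima have height $0$ and all maxima height $1$. Then $3/2$ is a regular value of $\Gamma_1(y_1)+\Gamma_2(y_2)+y_3^2$.

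The sublevel set is a connected handlebody with $2\gamma+2$ zero-handles and $3\gamma+1$ one-handles. Its boundary has genus $\gamma$. Lemma 6 gives $m(X)\le3$, and point 1 gives the lower bound.

*Point 3.* Embed $X$ in $\mathbb R^n$ with $n=2k+1$. The normal bundle is stably trivial and has rank greater than $k$, so it is trivial. Hence $X$ is a transverse component of an equation $F(x)=0$. Replace $F$ by the approximation of Lemma 7, and append the auxiliary equations. Lemma 6 gives $m(X)\le15n+7=30k+22$.

*Point 4.* Again embed $X$ in $\mathbb R^n$ with $n=2k+1$. To accommodate a nontrivial normal bundle, we use one linkage that depends only on $k$. Let $B$ be the set of $(\Pi,S,s,\sigma)$, with $\Pi,S$ symmetric $n\times n$ matrices, $s\in\mathbb R^n$ and $\sigma\in\mathbb R$, such that

$$\Pi^2=\Pi,\quad\operatorname{tr}\Pi=k,\quad\Pi S=S\Pi,\quad\Pi s=s,\quad\operatorname{tr}S^2+|s|^2+\sigma^2=k+1 .$$

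The first two equations define the Grassmannian regularly. The next two are linear in $(S,s)$, of constant rank, and the last cuts out a sphere in each fibre. The system is therefore regular, and $B$ is a closed connected manifold of dimension $n(n+1)/2+k$.

The equations use $O(n^3)$ multiplications. Scale $B$ into the open unit cube and represent each coordinate as a cosine. Apply Lemma 4 to the defining polynomials, and add the rods $(t+\delta\ell_i,0)$ for small $\delta$. This gives a regular linkage with $O(n^3)$ rods whose configuration space consists of copies of $B$. By Theorem 3.1, $B$ is a robust attractor on $O(n^3)$ rings, and its coordinates are linear forms of the state.

For $x$ near $X$, let $\pi(x)$ be the nearest point of $X$, and $\Pi_x$ the orthogonal projector onto $T_{\pi(x)}X$. On $B\times\mathbb R^n$, consider

$$(S,s)=\big(\Pi_x,\ x-\pi(x)\big),\tag{9}$$

with the right-hand side extended smoothly to all $x$. The points $(\Pi_x,\Pi_x,0,1;x)$, for $x\in X$, form a copy of $X$ in the solution set. The dimension of $B\times\mathbb R^n$ exceeds the number of equations by $k$. This copy is thus a transverse component if the kernel of the linearised equation has dimension at most $k$.

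Take a vector in this kernel. Since $s=0$, linearising $\Pi s=s$ gives $\dot s\in T_xX$. By Eq. (9), $\dot s$ is also the normal part of $\dot x$. Hence $\dot s=0$ and $\dot x\in T_xX$.

If moreover $\dot x=0$, then $\dot S=0$ and $\dot\sigma=0$. Linearising $\Pi S=S\Pi$ at $S=\Pi$ shows that $\dot\Pi$ commutes with $\Pi$. Linearising $\Pi^2=\Pi$ shows that $\dot\Pi$ exchanges the range and kernel of $\Pi$. So $\dot\Pi=0$, and the kernel injects into $T_xX$.

Finally, approximate the right-hand side of Eq. (9) by Lemma 7 and apply Lemma 6. The resulting circuit has $O(n^3)+15n+7=O(k^3)$ rings. □
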